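# Overlap and Consistency in Poisson Models with Arbitrary Fixed Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the fixed effects designs under which Poisson pseudo-maximum likelihood (PPML) is consistent. The effects may overlap in any pattern, and their number may be proportional to the sample size $n$. With Poisson data, PPML is consistent if and only if fully interacting the effects that have few observations adds $o(n)$ parameters. With a correct mean and clustered errors, the same condition decides whether *any* estimator is consistent. PPML itself then needs a slightly stronger condition, which we also characterize. The gap can consist of a single dummy variable whose true coefficient is zero. Finally, an index computed from the hat matrix gives the share of the log-OLS heteroskedasticity bias that PPML retains when noise is small and the regressor is randomly assigned.

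## 1 Introduction

Current software lets researchers add almost any collection of fixed effects to a PPML regression. The theory behind this practice has been developed one design at a time. PPML avoids inconsistency from incidental parameter problems (IPPs) in one-way panels (Hausman, Hall and Griliches, 1984; Wooldridge, 1999), in large two-way panels (Fernández-Val and Weidner, 2016), and in short three-way gravity panels (Weidner and Zylkin, 2021, henceforth WZ).

WZ also hold the design fixed and vary the estimator, finding that PPML is the only generally consistent member of a large class. Their appendix adds two examples of "overlapping" fixed effects in which PPML fails. It proposes a rule of thumb: profile out the largest set of effects and count the parameters that remain.

This suggests holding the estimator fixed and varying the design. For exactly which designs is PPML consistent, and could another estimator succeed where it fails? We obtain four results.

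1. **A counting condition.** Call a fixed effect small if it enters a bounded number of observations. With Poisson data, PPML is consistent exactly when fully interacting the small effects adds $o(n)$ parameters.
2. **No other estimator reaches further.** If the condition fails, no estimator is consistent under a correct mean and clustered errors. If it holds, PPML with the interactions added is consistent.
3. **The interactions can matter.** Without them, PPML is consistent under a correct mean exactly when the original effects can fit every bounded interaction pattern. One missing dummy can violate this requirement.
4. **The size of the bias.** For a randomly assigned regressor and small noise, PPML retains a share $\theta\in[0,1]$ of the log-OLS bias described by Santos Silva and Tenreyro (2006). The share depends only on the design, and it vanishes exactly when the counting condition holds.

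The intuition is algebraic. Exponentiating noisy fixed effects produces squares of the noise. These are harmless if the fixed effects can absorb them, which requires their span to be closed under products. The subspaces of $\mathbb R^n$ with that property are those spanned by indicators of disjoint groups, that is, the one-way designs. We prove an asymptotic version of this classical fact and connect it to the nonlinear estimator, whose individual fixed effect estimates may be inconsistent or infinite.

The closest earlier results give sufficient conditions. Haberman (1977) treats log-linear models of growing dimension. Czarnowske and Stammann (2022) support WZ's rule by simulation in unbalanced panels, and Czarnowske and Stammann (2025) study three-dimensional panels whose dimensions all grow. Bellégo, Benatia and Pape (2022) remove one block of effects under other working variances. Bonhomme, Jochmans and Weidner (2026) explain the one-way Poisson property through orthogonal moments. Jochmans (2017), Yang and Zhang (2023) and Resende et al. (2025) eliminate several sets of effects by using independence across observations. Inconsistency with proportionally many parameters is known for logit with Gaussian regressors (Sur and Candès, 2019). We know of no earlier necessary and sufficient condition covering general fixed effects designs.

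Section 2 sets up the model, Section 3 states the results, and Section 4 applies them. Section 5 concludes, and the Appendix contains the proofs.

## 2 Fixed Effects Designs and IPPs

### 2.1 The Model

A design is a sequence of matrices $D$ with $n$ rows and one column for each fixed effect. The entries are nonnegative integers, and each row sum lies between $1$ and a constant $k$. This covers any fixed number of sets of dummies, arbitrary missing data, and unit-specific trends in short panels.

Let $V$ be the column space of $D$, $p$ its dimension, $P$ the orthogonal projector on $V$, and $M=I-P$. We assume $\limsup p/n<1$ throughout.

The outcomes are $y_i\ge0$. The regressors $x_i\in\mathbb R^K$ are nonrandom and form the rows of $X$. Both $K$ and $\beta^0$ are fixed.

**Assumption A.** There are constants $B,\kappa>0$ such that, for all large $n$:

1. $\mathbb Ey_i=\lambda_i:=\exp(x_i'\beta^0+v_i^0)$ with $v^0\in V$, and $\|x_i\|$, $|v_i^0|$ and $\mathbb Ey_i^2$ are at most $B$.
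2. The observations form mutually independent clusters of size at most $B$.
3. For all $b\in\mathbb R^K$, $v\in V$ and sets $S$ with $|S|\le\kappa n$,
$$\sum_{i\notin S}(x_i'b-v_i)^2\ge\kappa n\|b\|^2 .$$

Part 3 asks that noncollinearity survive the deletion of a small share of the sample. In a complete three-way panel it is equivalent to the usual condition. Indeed, $\|MXb\|^2/n$ is one eighth of the mean squared triple difference of $Xb$, and deleting $\kappa n$ observations affects at most a share $8\kappa$ of these differences.

The FE-PPML estimator $\widehat\beta$ maximizes
$$\sup_{v\in V}\sum_i\big[y_i(x_i'\beta+v_i)-\exp(x_i'\beta+v_i)\big].$$
It is consistent if, with probability tending to one, maximizers exist and all lie in any given neighborhood of $\beta^0$.

An estimator is *generally consistent* if it is consistent for every data generating process (DGP) satisfying Assumption A, including DGPs defined along a subsequence of sample sizes. Estimators may use $y$, $X$, $D$ and the cluster partition.

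### 2.2 Measuring Overlap

Call a column of $D$ *$L$-small* if it has at most $L$ nonzero entries. Two observations belong to the same *$L$-cell* if their entries in all $L$-small columns agree and are not all zero. Each cell has at most $L$ members.

Let $m_L$ be the number of cells and $U_L$ the span of their indicators. Thus $U_L$ is the one-way design obtained by fully interacting the small effects. Adding it to the model costs
$$q_L:=\dim(V+U_L)-p$$
parameters. A second measure of overlap needs no cutoff:
$$\Delta:=\sum_iP_{ii}^2-\sum_{i,j}P_{ij}^3=\operatorname{tr}[M(P\circ P)],\qquad \theta:=\frac{\Delta}{n-p},$$
where $\circ$ is the entrywise product. Since $0\le P\circ P\le I$, we have $\theta\in[0,1]$. Related functions of the hat matrix appear in fixed-dimension likelihood expansions (Cordeiro, 1983; Cordeiro and McCullagh, 1991).

## 3 Results for General Designs

### 3.1 Consistency

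Define *interacted PPML* as FE-PPML with $V+U_{L_n}$ in place of $V$, where $L_n$ is the largest $L\le n$ with $L^2q_L\le n$. Such an $L$ exists because $q_1=0$.

**Proposition 1.** *The following are equivalent.*

*(a) $q_L=o(n)$ for every fixed $L$. Equivalently, $m_L\le p+o(n)$ for every fixed $L$.*

*(b) $\theta\to0$.*

*(c) FE-PPML is consistent whenever Assumption A holds and the $y_i$ are independent Poisson variables.*

*(d) Some estimator is generally consistent.*

*When these hold, interacted PPML is generally consistent. Moreover, FE-PPML is then consistent under Assumption A whenever each cluster is entirely zero with probability bounded away from zero.*

When (a) fails, the obstacle is identification. We construct one distribution of the data that satisfies the model with $\beta^0=1$ and is also a mixture, over bounded fixed effects, of Poisson models with $\beta^0=0$. Its clusters join only observations that are linked by small effects. A researcher who can rule out such dependence may still be able to use a differencing estimator.

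### 3.2 What if Only the Mean is Correct?

One might expect (a) to make FE-PPML itself generally consistent. It does not. Let $\varphi(t)=e^t-1-t$, and consider the condition
$$\inf_{v\in V}\sum_i\varphi(v_i-u_i)=o(n)\quad\text{for every fixed $L$ and all }u\in U_L\text{ with }\|u\|_\infty=O(1).\tag{F}$$
It says that the fixed effects can fit any bounded interaction pattern with vanishing average Poisson deviance.

**Proposition 2.** *FE-PPML is generally consistent if and only if (F) holds.*

#### Illustrating the Gap using a Ring

Take $m$ workers and $m$ firms, each with a fixed effect. Worker $j$ spends two periods at firm $j$ and then two at firm $j+1$, modulo $m$. For $L\ge4$ the cells are the $2m$ matches, and $p=2m-1$. Hence $q_L=1$ and (a) holds.

Let $u$ equal $1$ on first matches and $-1$ on second matches. Then $u\perp V$, so $\|v-u\|_1\ge n$ for all $v\in V$, and (F) fails. FE-PPML is therefore not generally consistent. Adding a dummy for any one match turns $V$ into $U_4$ and restores consistency.

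The failure occurs even with independent errors. Let $y_i=1$ on first matches, and let $y_i=1\pm\frac12$ with independent fair signs on second matches. Write $Y_j$ for the total of worker $j$'s second match. At $\beta^0$, the first-order conditions make the match residuals alternate between $t$ and $-t$, where
$$\log(2-t)=\frac1m\sum_j\log(Y_j+t).$$
By Jensen's inequality, $t$ has a positive limit. A single constraint thus biases the residuals around the whole ring, and Lemma 4 below converts this into inconsistency.

### 3.3 The Size of the Bias

Let $(z_i,\xi_i)$ be i.i.d., with $z_i$ uniform on $\{-1,1\}$, $|\xi_i|\le1$, $\mathbb E(\xi_i|z_i)=0$ and $\mathbb E(\xi_i^2|z_i)=\sigma^2+\gamma z_i$. Set $x_i=z_i$ and $y_i=1+\varepsilon\xi_i$. The regressor moves the variance but not the mean, so $\beta^0=0$. Let $\widehat\beta_{\rm OLS}$ be its coefficient in the regression of $\log y$ on $z$ and $D$.

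**Proposition 3.** *For every design, if $\varepsilon\to0$ and $n\varepsilon^2\to\infty$, then*
$$\widehat\beta_{\rm OLS}=-\frac{\gamma\varepsilon^2}{2}+o_P(\varepsilon^2),\qquad \widehat\beta=-\theta\,\frac{\gamma\varepsilon^2}{2}+o_P(\varepsilon^2).$$

Direct calculation gives the following shares.

| Design | $\theta$ |
|---|---|
| One-way | $0$ |
| WZ's Example 1, with effects $\alpha_i,\ \alpha_i+\gamma_i,\ \gamma_i$ | $10/27$ |
| Two-way $J\times T$ tables, as in WZ's Example 2 | $2/(JT)$ |
| Complete three-way $N\times N\times T$ panel | $(4N+2T-6)/(N^2T)$ |
| Unit effects and unit trends, $T\ge3$ periods | $4(T+2)/[5T(T^2-1)]$ |

## 4 Applications

**The rule of thumb.** Suppose $D$ consists of one set of dummies and $o(n)$ further columns. For fixed $L$, the small columns among the latter touch $o(n)$ observations. A bounded $u\in U_L$ therefore agrees with a bounded element of $V$ outside $o(n)$ observations, and (F) holds. WZ's rule is thus a valid sufficient condition for consistency, with no balance or connectivity requirement beyond Assumption A.

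**Multi-way gravity.** Consider a complete panel with dimensions $N_1,\dots,N_d\ge2$ and all $(d-1)$-way effects, where $d\ge2$. Here $M$ is a Kronecker product of centering matrices, which gives
$$\theta=1-2\prod_j(1-1/N_j)+\prod_j(1-2/N_j).$$
This is nondecreasing in each $1/N_j$, so $\theta\ge2/(N_iN_j)$ for any $i\ne j$. Together with the previous paragraph, FE-PPML is generally consistent exactly when the second-smallest dimension diverges.

**Pair-specific trends.** Add a linear trend for each country pair to the three-way model, with $T\ge3$ fixed. For $L=T$ every observation is its own cell, so $m_L=n$ and (a) fails. With many countries, the only small columns are the pair effects and pair trends, so the clusters in our construction lie within pairs. Hence no estimator is generally consistent for this model under the customary assumptions of a correct mean and independence across pairs.

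**Worker–firm networks.** Suppose each worker and firm has a bounded number of observations. For large $L$ the cells are the matches, and
$$q_L=\#\text{matches}-\#\text{workers}-\#\text{firms}+\#\text{connected components}.$$
This is the number of independent cycles in the mobility network, and (a) asks that it be $o(n)$. If the network is a forest, then $V=U_L$ and (F) holds, although both sets of effects grow in proportion to $n$. The rule of thumb is therefore not necessary.

## 5 Conclusion

PPML can absorb one partition of the sample, together with a negligible number of further parameters. That partition need not be one of the sets of effects the researcher specified. Beyond this class of designs, a correct mean with clustered errors does not support a generally consistent estimator of any kind.

Our results assume bounded means and bounded cluster sizes. The negative statements are worst-case, so particular DGPs may escape them. We have not characterized the designs for which confidence intervals are correctly centered, and Proposition 3 gives no rate when $\theta\to0$.

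## A Appendix

After some preliminaries we prove Proposition 3, because its expansion is also needed for Proposition 1. Propositions 1 and 2 follow.

### A.1 Additional Notation and Preliminary Results

The letters $C,c$ denote positive constants that do not depend on $n$. Products and functions of vectors are taken coordinatewise. A *sign vector* has independent entries uniform on $\{-1,1\}$. A vector $\xi$ is *$\sigma$-sub-Gaussian* if $\mathbb Ee^{h'\xi}\le e^{\sigma^2\|h\|^2/2}$ for all $h$.

For a subspace $H$, let $P_H$ be its projector. Let $\mathbb R^S$ be the vectors supported on $S$, and let $Q_S^H=P_{H+\mathbb R^S}-P_H$, a projector of rank at most $|S|$. Then
$$\min_{v\in H}\sum_{i\notin S}(\xi_i-v_i)^2=\|(I-P_H)\xi\|^2-\|Q_S^H\xi\|^2.\tag{1}$$
Define
$$\mathcal L(w)=\sum_i[y_iw_i-\lambda_i(e^{w_i}-1)]=(y-\lambda)'w-\sum_i\lambda_i\varphi(w_i),\qquad \mathcal L_H(w)=\sup_{v\in H}\mathcal L(w+v).$$
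Thus $\widehat\beta-\beta^0$ maximizes the finite concave function $b\mapsto\mathcal L_V(Xb)$. Write ${\rm KL}(a,b)=\sum_i[a_i\log(a_i/b_i)-a_i+b_i]$, and let $w^R$ be $w$ clipped to $[-R,R]$. We repeatedly use
$$\varphi(t)\ge\tfrac13\min(t^2,|t|).\tag{2}$$

We also use three standard facts.

- **Schur's inequality.** $\|A_1\circ A_2\|\le\|A_1\|\|A_2\|$ in operator norm.
- **Bounded differences** (McDiarmid, 1989). If $f$ depends on independent blocks and block $j$ can change it by at most $c_j$, then $\mathbb Ee^{f-\mathbb Ef}\le\exp(\sum_jc_j^2/8)$.
- **Sign patterns** (Sauer, 1972; Dudley, 1978). Take at most $N$ affine functions on a space of dimension at most $d$, where $N\ge d\ge1$. The set of functions that are positive at a point takes at most $(eN/d)^d$ values.

Part (i) of the first lemma is a version of Csiszár's (1975) identity.

**Lemma 1.** *(i) For each subspace $H$, there is a unique $\mu$ in the closure of $\{\lambda e^v:v\in H\}$ with $y-\mu\perp H$, called the fit for $H$. It satisfies $\mathcal L_H(0)-\mathcal L(v)={\rm KL}(\mu,\lambda e^v)$ for all $v\in H$.*

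*(ii) For all $w$ and $R\ge1$, $\mathcal L(w)\le\mathcal L(w^R)+Z_R$, where $Z_R=e^{-R}\sum_i(\lambda_i+y_i^2/\lambda_i)$.*

*Proof.* (i) Each summand of $\mathcal L$ is bounded above and tends to $-\infty$ as $w_i\to\infty$. So $\lambda e^v$ has a limit point $\mu$ along a maximizing sequence. Adding $th$, with $h\in H$, changes the limiting value by $ty'h-\sum_i\mu_i(e^{th_i}-1)$. This is nonpositive for all $t$, so $y-\mu\perp H$.

For any $\mu$ with the two stated properties, $\mathcal L(v)={\rm KL}(\mu,\lambda)-{\rm KL}(\mu,\lambda e^v)$ on $H$, and the last divergence has infimum zero. This gives the identity. It also shows that $\lambda e^v\to\mu$ along every maximizing sequence, which gives uniqueness.

(ii) If $w_i<-R$, clipping lowers the summand by at most $\lambda_ie^{-R}$. If $w_i=R+t$ with $t>0$, it lowers it by at most $y_it-\lambda_ie^Rt^2/2\le e^{-R}y_i^2/\lambda_i$. ∎

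If $H$ contains a column $f$ of $D$, then $f'\mu=f'y$. Hence, for fixed $L$,
$$\sum_i\mu_i\le k\sum_iy_i\ \text{ if }H\supset V,\qquad \mathbb E\mu_i^2\le C\ \text{ on $L$-cells if $H$ contains the $L$-small columns.}\tag{3}$$
Let $s$ be the sum of the $L$-small columns. Then $s\in V\cap U_L$, and $1\le s_i\le k$ on cells. Finally, let $t_L=\operatorname{tr}(MP_{U_L})=\sum_G\|M1_G\|^2/|G|$, where $G$ ranges over the $L$-cells.

**Lemma 2.** *For $L\le L'$,*
$$m_L-p\le t_L\le q_L\le m_{L'}-p+kn/L',\qquad t_L\le2k^4L^2\Delta,\qquad \Delta\le3(q_L+kn/L).$$

*Proof.* We have $t_L=m_L-\operatorname{tr}(PP_{U_L})\ge m_L-p$ and $t_L\le\operatorname{rank}(MP_{U_L})=q_L$. The space $U_{L'}$ contains $U_L$ and all $L'$-small columns. At most $kn/L'$ other columns exist. This proves the first chain.

With $P_i$ the $i$th column of $P$, expanding the square gives
$$2\Delta=\sum_{i,j}P_{ij}^2\|P_i-P_j\|^2.$$
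If $i\in G$ and $j\notin G$, some small column $f$ has $1\le|f_i-f_j|=|f'(P_i-P_j)|$. Since $\|f\|^2\le k^2L$, it follows that $\sum_G\sum_{i\in G,j\notin G}P_{ij}^2\le2k^2L\Delta$.

Now let $E_G=\operatorname{diag}(1_G)$, and take a small column $f$ that is positive on $G$. Then $E_GPf$ is a positive integer multiple of $1_G$. Using the Frobenius norm,
$$\|M1_G\|^2\le k^2L\|ME_GP\|_F^2=k^2L\sum_{i\in G,j\notin G}P_{ij}^2.$$
Summing over $G$ proves the second bound.

Finally, $\Delta=\sum_{i,j}(I-P)_{ij}P_{ij}P_{ij}$, and this expression is zero at $P_{U_L}$. Replace $P$ by $P_{U_L}$ one factor at a time. By Schur's inequality, each step costs at most the trace norm of $P-P_{U_L}$. Comparing both projectors with $P_{V+U_L}$ bounds that norm by $q_L+kn/L$. ∎

**Lemma 3.** *(i) Let $H$ be nonrandom and $\xi$ be $\sigma$-sub-Gaussian. If a random set $S$ has $\mathbb E|S|\le\delta n$ with $0<\delta\le1$, then $\mathbb E\|Q_S^H\xi\|^2\le4\sigma^2n\delta\log(2e/\delta)$.*

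*(ii) Let $\xi=\sum_jz_j\zeta_j$, where $z$ is a sign vector and the $\zeta_j$ have disjoint supports. Suppose $\|\zeta_j\|\le\sigma$ and $\sum_j\|M\zeta_j\|^2\ge an$ for constants $\sigma,a>0$. Let $H\supset V$ be nonrandom with $\dim H-p$ bounded. Then for some $\kappa>0$, with probability tending to one, (1) is at least $an/2$ for all $|S|\le\kappa n$.*

*Proof.* We use the Gaussian comparison of Hsu, Kakade and Zhang (2012). For fixed $S$ and an independent standard normal vector $g$,
$$\mathbb Ee^{\|Q_S^H\xi\|^2/(4\sigma^2)}=\mathbb Ee^{g'Q_S^H\xi/(\sqrt2\sigma)}\le\mathbb Ee^{\|Q_S^Hg\|^2/4}\le2^{|S|}.$$
Summing over $S$ with weights $(\delta/2)^{|S|}$ gives
$$\mathbb E\exp\max_S\Big\{\frac{\|Q_S^H\xi\|^2}{4\sigma^2}-|S|\log\frac2\delta\Big\}\le e^{\delta n}.$$
Jensen's inequality gives (i).

In (ii), $\xi$ is $\sigma$-sub-Gaussian. The quantity $\|(I-P_H)\xi\|^2$ has mean at least $an-O(1)$ and variance at most $2\sigma^4n$. Apply Markov's inequality to the last display with $\delta=\kappa$. With probability at least $1-e^{-\kappa n}$, all $|S|\le\kappa n$ have $\|Q_S^H\xi\|^2\le4\sigma^2\kappa n[2+\log(2/\kappa)]$. Take $\kappa$ small. ∎

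**Lemma 4.** *Let Assumption A hold, possibly with $K=0$. Let $r=y-\mu$, where $\mu$ is the fit for $V$. Suppose $\|\mathbb Er\|_1\ge an$ along a subsequence, for some $a>0$. Then one can add a regressor with true coefficient zero so that Assumption A holds and FE-PPML is inconsistent.*

*Proof.* Add $x^*=\operatorname{sign}(\mathbb Er)+z/2$. Here $z$ is a realization supplied by Lemma 3(ii), with the unit vectors as $\zeta_j$ and $H=V+\operatorname{span}(X,\operatorname{sign}(\mathbb Er))$. For $|S|\le cn$, the distance of $Xb+tx^*$ from $V+\mathbb R^S$ is at least $c|t|\sqrt n$ and at least $(c\|b\|-2|t|)\sqrt n$. So Assumption A.3 is preserved.

The score $r'x^*$ has mean at least $an/2$. By (3), its second moment is at most $Cn^2$. It therefore exceeds $an/4$ with probability bounded away from zero.

Now include $x^*$ in $X$ and write $\ell(b)=\mathcal L_V(Xb)$. Let $\mu(b)$ be the fit when $\lambda e^{Xb}$ replaces $\lambda$. Adding $Xh$ along a maximizing sequence and using (3) gives, for $\|h\|\le1$,
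$$\ell(b+h)\ge\ell(b)+(y-\mu(b))'Xh-C\|h\|^2\sum_iy_i.$$
At $b=0$, this shows that $\sup\ell-\ell(0)\ge cn$ with probability bounded away from zero. At a maximizer $\widehat b$ the linear term vanishes, so $\sup\ell-\ell(0)\le C\|\widehat b\|^2\sum_iy_i$ whenever $\|\widehat b\|\le1$. Thus $\widehat b$ cannot converge to zero. ∎

### A.2 Proof of Proposition 3

Let $z\in\mathbb R^n$ be a sign vector and $\widetilde z=Mz$. Let a subspace $H$ and means $\lambda_i\in[\frac12,2]$ depend on $z$. Suppose $y_i=\lambda_i+\varepsilon\sqrt{\lambda_i}\,\xi_i\ge0$. Given $z$, let the $\xi_i$ be independent and centered, with $\mathbb E(e^{t\xi_i}|z)\le e^{t^2}$ for $|t|\le2$.

Let $\mu$ be the fit for $H$ and $\rho=\mu/\lambda$. The linear approximation to $\log\rho$ is $\bar v=\varepsilon\lambda^{-1/2}\Pi\xi\in H$, where $\Pi$ projects on $\{\sqrt\lambda\,v:v\in H\}$.

**Lemma 5.** *There is a random set $S$, outside which $|\log\rho_i|\le1$, with the following property. Let $\widetilde v$ equal $\log\rho$ off $S$ and zero on $S$, and let $\mathcal R_i=\rho_i-1-\widetilde v_i-\bar v_i^2/2$. For $\varepsilon\le\varepsilon_0$,*
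$$\mathbb E\Big[\|Q_S^Vz\|^2+|z'Q_S^V\widetilde v|+\sum_i|\widetilde z_i\mathcal R_i|\Big]\le Cn\varepsilon^{49/24},$$
*where $C$ and $\varepsilon_0$ are absolute constants.*

*Proof.* Given $z$, each $\bar v_i/\varepsilon$ is a linear form in $\xi$ with squared coefficient norm at most 2. So $\mathbb E(e^{|\bar v_i|/\varepsilon}|z)\le2e^2$. Each $\widetilde z_i$ is 1-sub-Gaussian. These facts supply all moment bounds below.

*Step 1: $\bar v$ is nearly optimal.* Condition on $z$. Since $|\varphi(t)-t^2/2|\le|t|^3e^{|t|}$,
$$\mathbb E\mathcal L(\bar v)\ge\tfrac12\varepsilon^2\mathbb E\|\Pi\xi\|^2-Cn\varepsilon^3.$$
The $i$th summand of $\mathcal L$ never exceeds $(y_i-\lambda_i)^2/\lambda_i=\varepsilon^2\xi_i^2$. Hence ${\rm KL}(\mu,\lambda)\le\varepsilon^2\|\xi\|^2$. Each member of $S_1=\{i:|\log\rho_i|>\sqrt\varepsilon\}$ contributes at least $c\varepsilon$ to this divergence, so $\mathbb E|S_1|\le Cn\varepsilon$.

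Let $v^\circ$ equal $\log\rho$ off $S_1$ and zero on $S_1$. It lies in $H+\mathbb R^{S_1}$, because that space is closed. Using $\varphi(t)\ge e^{-|t|}t^2/2$ and maximizing a quadratic over that space,
$$\mathcal L_H(0)\le\varepsilon^2\sum_{i\in S_1}\xi_i^2+\mathcal L(v^\circ)\le\varepsilon^2\sum_{i\in S_1}\xi_i^2+\tfrac12e^{\sqrt\varepsilon}\varepsilon^2\big(\|\Pi\xi\|^2+\|Q\xi\|^2\big),$$
where $Q=Q_{S_1}^{\sqrt\lambda H}$.

By Cauchy–Schwarz, $\mathbb E\sum_{S_1}\xi_i^2\le Cn\sqrt\varepsilon$. Truncate each $\xi_i$ at $\varepsilon^{-1/4}$ and recenter. The resulting vector is $\varepsilon^{-1/4}$-sub-Gaussian, and the remainder has expected squared norm at most $Cn\sqrt\varepsilon$. Lemma 3(i) gives $\mathbb E\|Q\xi\|^2\le Cn\sqrt\varepsilon\log(1/\varepsilon)\le Cn\varepsilon^{1/3}$.

Thus $\mathbb E[\mathcal L_H(0)-\mathcal L(\bar v)]\le Cn\varepsilon^{7/3}$. By Lemma 1(i),
$$\mathbb E\sum_ih_i\le Cn\varepsilon^{7/3},\qquad h_i:=\rho_i\log\rho_i-\rho_i\bar v_i-\rho_i+e^{\bar v_i}\ge0.$$

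*Step 2: trimming.* Expectations are now unconditional. Let $S=\{i:|\log\rho_i|>1\text{ or }|\bar v_i|>\frac12\}$ and $\delta=\widetilde v-\bar v$. On $S$, either $h_i\ge c$ or $|\bar v_i|>\frac12$. Off $S$, $\delta_i^2\le Ch_i$. Also $\mathbb E\sum_S\bar v_i^2\le C\varepsilon^2(n\,\mathbb E|S|)^{1/2}$. Therefore
$$\mathbb E|S|+\mathbb E\|\delta\|^2\le Cn\varepsilon^{7/3},\qquad\mathbb E\|\widetilde v\|^2\le Cn\varepsilon^2.$$
Lemma 3(i) gives $\mathbb E\|Q_S^Vz\|^2\le Cn\varepsilon^{7/3}\log(1/\varepsilon)$. Cauchy–Schwarz then gives $\mathbb E|z'Q_S^V\widetilde v|\le Cn\varepsilon^{13/6}\log^{1/2}(1/\varepsilon)$. Both are at most $Cn\varepsilon^{49/24}$.

*Step 3: the remainder.* Write
$$\mathcal R_i=1_{i\in S}(\rho_i-1)+[\varphi(\widetilde v_i)-\varphi(\bar v_i)]+[\varphi(\bar v_i)-\bar v_i^2/2].$$
Young's inequality gives $|\widetilde z_i|\rho_i\le h_i+e^{\bar v_i+|\widetilde z_i|}$. By Hölder's inequality, the first term therefore contributes at most
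$$\mathbb E\sum_ih_i+Cn^{1/8}(\mathbb E|S|)^{7/8}\le Cn\varepsilon^{49/24}.$$
Since $|\delta_i|\le1+|\bar v_i|$, the second term is at most
$$e^{1+|\bar v_i|}\big[|\bar v_i||\delta_i|+(1+|\bar v_i|)^{1/4}|\delta_i|^{7/4}\big]$$
in absolute value. By Cauchy–Schwarz and Hölder, it contributes at most $Cn(\varepsilon^{13/6}+\varepsilon^{49/24})$. The third contributes at most $Cn\varepsilon^3$. ∎

**Proof of Proposition 3.** We have $\|\widetilde z\|^2=n-p+O_P(\sqrt n)$. Expanding the logarithm gives $\widetilde z'\log y=-\frac12\gamma\varepsilon^2\|\widetilde z\|^2+o_P(n\varepsilon^2)$, which is the claim for OLS.

For PPML, apply Lemma 5 with $\lambda=1$ and $H=V+\operatorname{span}(z)$. Since $y>0$, the maximum is attained and $\log\rho-\widehat\beta z\in V$. Hence $\widetilde v-\widehat\beta z\in V+\mathbb R^S$, a space on which $M$ and $Q_S^V$ agree. This gives
$$\widehat\beta\big(\|\widetilde z\|^2-\|Q_S^Vz\|^2\big)=\widetilde z'\widetilde v-z'Q_S^V\widetilde v.$$
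Since $\widetilde z\in H$, we have $\widetilde z'(\rho-1)=\varepsilon\widetilde z'\xi=o_P(n\varepsilon^2)$. Lemma 5 now yields
$$\widehat\beta\,(n-p+o_P(n))=-\tfrac12\sum_i\widetilde z_i\bar v_i^2+o_P(n\varepsilon^2).$$

The projector $\Pi-P$ has rank at most one, so $\|\bar v-\varepsilon P\xi\|=O_P(\varepsilon)$. As $\|\widetilde z\|_\infty=O_P(\sqrt{\log n})$, we may replace $\bar v$ by $\varepsilon P\xi$. Given $z$, the quadratic form $\sum_i\widetilde z_i(P\xi)_i^2$ has variance at most $C\|\widetilde z\|^2\le Cn$. Its conditional mean is
$$z'M(P\circ P)(\sigma^2\mathbf 1+\gamma z)=\gamma\Delta+O_P(\sqrt n).$$
The result follows. ∎

### A.3 Proof of Proposition 1

Lemma 2 shows that the two forms of (a), condition (b), and the condition "$t_L=o(n)$ for all $L$" are equivalent. The consistency claims rest on the next lemma.

**Lemma 6.** *Let Assumption A hold. Let $L=L_n\to\infty$ with $L\le n$ and $Lq_L=o(n)$, and put $U=U_L$. For each $\eta>0$ there is $c_\eta>0$ such that, with probability tending to one,*
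$$\sup_{\|b\|=\eta}\mathcal L_{V+U}(Xb)\le\mathcal L_U(0)-c_\eta n.$$

*Proof.* Let $w\in Xb+V$ with $\|b\|=\eta$. Put $\bar w_i=w_i$ outside the cells, and
$$\bar w_i=w_i-\log\frac{\sum_{j\in G}\lambda_je^{w_j}}{\sum_{j\in G}\lambda_j}\qquad\text{for $i$ in a cell }G.$$
Then $\mathcal L(\bar w+u)=\mathcal L(\bar w)+\mathcal L(u)$ for all $u\in U$. This is the usual one-way profiling identity. With Lemma 1(ii), it gives
$$\mathcal L_U(w)-\mathcal L_U(0)=\mathcal L(\bar w)\le(y-\lambda)'\bar w^R-\sum_i\lambda_i\varphi(\bar w_i^R)+Z_R.\tag{4}$$

*The nonrandom term.* Choose $q_L$ cells whose indicators, together with $V$, span $V+U$. Their union $S_0$ has size $o(n)$, and $\bar w\in Xb+V+\mathbb R^{S_0}$. Either $|\bar w_i|>1$ for at least $\kappa n/2$ indices, or we can delete those indices and $S_0$ and apply Assumption A.3. In both cases (2) gives $\sum_i\lambda_i\varphi(\bar w_i^R)\ge3c_\eta n$, with $c_\eta$ independent of $w$ and $R\ge1$.

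*The random term.* Adding an element of $U$ to $w$ leaves $\bar w$ unchanged. So we may take $w$ in the span of $X$ and the columns that are not $L$-small. This span has dimension at most $d=\lceil kn/L\rceil+K$.

Each $e^{-\bar w_i}$ is a sum of at most $L$ exponentials of affine functions of $w$. Compare each exponential with the thresholds $je^R/L^2$, $j=1,\dots,L^2$. These comparisons number at most $nL^3$, so they have at most $(eL^4)^d=e^{o(n)}$ joint outcomes. Two vectors with the same outcome have values of $\min(e^{-\bar w_i},e^R)$ within $e^R/L$ of each other. Their values of $\bar w_i^R$ are therefore within $e^{2R}/L$.

It thus suffices to bound $(y-\lambda)'g$ over $e^{o(n)}$ nonrandom vectors with $\|g\|_\infty\le R$. Replace $y_i-\lambda_i$ by the centered version of $\min(y_i,t)$. Bounded differences over clusters and a union bound make the maximum $o_P(n)$. The replacement changes the maximum by at most $2RBn/t$ in expectation. Since $t$ is arbitrary, $\sup_w|(y-\lambda)'\bar w^R|=o_P(n)$ for each fixed $R$.

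Finally, $\Pr(Z_R>c_\eta n)\le Ce^{-R}/c_\eta$. As $R$ is arbitrary, (4) proves the lemma. ∎

#### Proof that (a) implies (d)

Under (a), the sequence $L_n$ defining interacted PPML diverges and has $L_nq_{L_n}\le n/L_n$. Since $\mathcal L_{V+U}(0)\ge\mathcal L_U(0)$, Lemma 6 and concavity give consistency.

The same reasoning shows that, under (a), FE-PPML is consistent for any DGP satisfying
$$\mathcal L_V(0)\ge\mathcal L_{U_L}(0)-o_P(n)\quad\text{for every fixed }L.\tag{5}$$
Indeed, if $L_n\to\infty$ slowly enough, then (5) and $Lq_L=o(n)$ both hold along $L_n$. Lemma 6 then applies, because $\mathcal L_V\le\mathcal L_{V+U}$.

#### Proof that (a) implies (c)

Suppose each cluster is entirely zero with probability at least $\pi>0$, as holds for independent Poisson data. We verify (5).

Fix $L$, and let $\mu$ and $\mu^*$ be the fits for $V\cap U_L$ and $U_L$. Both are proportional to $\lambda$ on each cell and equal $\lambda$ elsewhere. The cell totals of $\mu^*$ are those of $y$. Hence $\|\mu^*-\mu\|_1=\sum_G|r_G|$, where $r_G=\sum_{i\in G}(y_i-\mu_i)$.

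The space $V\cap U_L$ has codimension $q_L$ in $U_L$. So $(r_G)$ lies in a nonrandom space of dimension $q_L=o(n)$, and the set $\{G:r_G>0\}$ belongs to a nonrandom family of $e^{o(n)}$ sets. This set contains no cell on which $y$ vanishes, because $\mu\ge0$.

Any fixed collection of $\delta n$ cells includes $\delta n/(BL)$ cells of which no two meet a common cluster. The collection therefore contains no zero cell with probability at most $(1-\pi^L)^{\delta n/(BL)}$. A union bound gives $|\{G:r_G>0\}|=o_P(n)$.

Since $r_G\le\sum_{i\in G}y_i$, Cauchy–Schwarz gives $\sum_Gr_G^+=o_P(n)$. Orthogonality of $y-\mu$ to $s$ gives $\sum_Gr_G^-\le k\sum_Gr_G^+$. So $\|\mu^*-\mu\|_1=o_P(n)$. By Lemma 1(i), Cauchy–Schwarz and (3),
$$\mathcal L_{U_L}(0)-\mathcal L_{V\cap U_L}(0)=\sum_i\int_{\mu_i}^{\mu_i^*}\log\frac t{\lambda_i}\,dt\le C\|\mu^*-\mu\|_1^{1/2}\big(n+\|\mu\|^2+\|\mu^*\|^2\big)^{1/2}=o_P(n).$$
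This proves (5).

#### Proof that (c) implies (b)

Suppose $\Delta\ge an$ along a subsequence, with $0<a\le1$. Let $z$ be a sign vector, $\tau=a/4$ and $\lambda_i=1+\tau z_i$. Given $z$, let the $Y_i$ be independent Poisson variables with means $\lambda_i/\varepsilon^2$. For small $\varepsilon$, Lemma 5 applies to $y=\varepsilon^2Y$ with $H=V$, and each $\xi_i$ has variance one.

Let the columns of $O$ be an orthonormal basis of $V$, and let $Z=\operatorname{diag}(z)$. Then
$$\varepsilon^{-2}\mathbb E(\bar v\bar v'|z)=O(I+\tau O'ZO)^{-1}O'=P-\tau PZP+E,\qquad\|E\|\le2\tau^2.$$
The diagonal of $PZP$ is $(P\circ P)z$. Therefore
$$\mathbb E\sum_i\widetilde z_i\bar v_i^2\le\varepsilon^2(-\tau\Delta+2\tau^2n)\le-a^2\varepsilon^2n/8.$$
Because $\widetilde v\in V+\mathbb R^S$, we have $\widetilde z'\widetilde v=z'Q_S^V\widetilde v$. Lemma 5 gives
$$\mathbb E\sum_i\widetilde z_i(\rho_i-1)\le-a^2\varepsilon^2n/16+Cn\varepsilon^{49/24}.$$

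Since $|\rho_i-1|\le1+\bar v_i^2/2+|\mathcal R_i|$, the indices with $|\widetilde z_i|>t$ contribute at most $Cn(t^{-1}+\varepsilon^{49/24})$ in absolute value. Fix $\varepsilon$ small and then $t$ large. The remaining indices show that $\|\mathbb E(\rho-1|z)\|_1$ has expectation at least $cn$. By (3), it is at most $Cn$ for every $z$. So it exceeds $cn/2$ with probability bounded away from zero.

The regressor $x_i=\log(\lambda_i/\varepsilon^2)$ is a nonconstant affine function of $z_i$. By Lemma 3(ii) with $H=V+\operatorname{span}(\mathbf 1)$, it satisfies Assumption A.3 with probability tending to one.

Fix a realization of $z$ with both properties. Then $Y$ is a Poisson DGP satisfying Assumption A, with $\beta^0=1$ and $v^0=0$. Its mean residual is $-\varepsilon^{-2}\lambda\,\mathbb E(\rho-1|z)$. Lemma 4 contradicts (c).

#### Proof that (d) implies (a)

Suppose $t_L\ge an$ along a subsequence, for some fixed $L$ and $a>0$.

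*Encoding the cells.* For each cell $G$, choose a small column $f$ that is positive on $G$. Let $f_0,f_1,\dots$ be the small columns whose supports meet that of $f$; there are at most $kL$. Put
$$f^G=\sum_j(k+1)^jf_j\in V.$$
Its entries are integers between $0$ and $A=(k+1)^{kL}$, and each entry determines the corresponding entries of all the $f_j$.

An observation sharing the value that $f^G$ takes on $G$ lies in the support of $f$. All its small columns are therefore among the $f_j$, so it belongs to $G$. Thus $G$ is a level set of $f^G$ at a nonzero level. Each $f^G$ has at most $kL^2$ nonzero entries, and each observation lies in at most $k^2L^2$ of these supports.

*Choosing random effects.* Consider the functions $g(l)=\log(1-\pi+\pi e^{tl})$ on $\{1,\dots,A\}$, for $\pi\in(0,1)$ and $t\in\mathbb R$. They span $\mathbb R^A$. Indeed, if $(c_l)$ annihilates them all, differentiating at $\pi=0$ gives $\sum_lc_l(e^{tl}-1)=0$ for all $t$, so every $c_l$ is zero.

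Fix a basis $g_1,\dots,g_A$ of such functions. Each has the form $g_j(l)=\log\mathbb Ee^{l\tau_j}$ for a bounded random variable $\tau_j$, and $g_j(0)=0$. The indicator $1_G$ is a combination of the vectors $g_j(f^G)$ with bounded coefficients. Hence some $\zeta_G=g_{j(G)}(f^G)$ satisfies $\|M\zeta_G\|\ge c\|M1_G\|$.

*Choosing the regressor.* Greedy coloring splits the cells into a bounded number of classes, within each of which the supports of the $f^G$ are disjoint. One class has $\sum_G\|M\zeta_G\|^2\ge cn$. Apply Lemma 3(ii) to this class with $H=V+\operatorname{span}(\sum_G\zeta_G)$. For a realization satisfying its conclusion, let $\mathcal G$ be the cells with sign $+1$. Then $x=\sum_{G\in\mathcal G}\zeta_G$ is bounded and satisfies Assumption A.3.

*The two models.* Let $v=\sum_{G\in\mathcal G}\tau_Gf^G$, where the $\tau_G$ are independent and distributed as $\tau_{j(G)}$. Given $v$, draw independent Poisson outcomes with means $e^{v_i}$. Take as clusters the supports of the $f^G$, $G\in\mathcal G$, with all other observations as singletons.

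For every realization of $v$, Assumption A holds with $\beta^0=0$ and $v^0=v$, with common constants. A generally consistent estimator converges to zero along every sequence of realizations. It therefore converges to zero uniformly over them, and hence unconditionally.

Unconditionally, however, the clusters are independent and $\mathbb Ey_i=e^{x_i}$. So Assumption A holds with $\beta^0=1$ and $v^0=0$, and the estimator must converge to one. This contradiction completes the proof of Proposition 1. ∎

### A.4 Proof of Proposition 2

#### Sufficiency

First, (F) implies (a). Otherwise $t_L\ge an$ along a subsequence, and we may apply Lemma 3(ii) with $\zeta_G=1_G$ and $H=V$. It gives a bounded $u\in U_L$ for which $\sum_i\min\{(v_i-u_i)^2,1\}\ge cn$ for all $v\in V$. By (2), this contradicts (F).

It remains to verify (5). Fix $L$ and $R$, and let $\widehat u$ maximize $\mathcal L$ over $U_L\cap[-R,R]^n$. By Lemma 1(ii), $\mathcal L(\widehat u)\ge\mathcal L_{U_L}(0)-Z_R$.

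The value of $\widehat u$ on a cell depends only on the outcomes in that cell. So each cluster affects at most $BL$ coordinates, and each coordinate is affected by at most $L$ clusters. By bounded differences, $\widehat u-\mathbb E\widehat u$ is $\sigma$-sub-Gaussian with $\sigma^2=R^2BL^2$.

We now move $\widehat u$ into $V$. Applying (F) to $2\mathbb E\widehat u$ gives a nonrandom $w^{(1)}$ with
$$\mathbb E\widehat u+w^{(1)}\in V,\qquad\sum_i\varphi(2w_i^{(1)})=o(n).$$
By (2), $\|w^{(1)}\|_1=o(n)$.

Let $w^{(2)}=-M(\widehat u-\mathbb E\widehat u)$. The covariance of $\widehat u$ is at most $\sigma^2P_{U_L}$, so $\mathbb E\|w^{(2)}\|^2\le\sigma^2t_L=o(n)$. The coordinates of $w^{(2)}$ are $\sigma$-sub-Gaussian, and $\varphi(t)\le|t|e^{|t|}$. Cauchy–Schwarz therefore gives $\mathbb E\sum_i\varphi(2w_i^{(2)})=o(n)$.

With $w=w^{(1)}+w^{(2)}$, we have $\widehat u+w\in V$. By convexity, $\sum_i\varphi(w_i)=o_P(n)$. Hence
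$$\mathcal L(\widehat u+w)-\mathcal L(\widehat u)=\sum_i(y_i-\lambda_ie^{\widehat u_i})w_i-\sum_i\lambda_ie^{\widehat u_i}\varphi(w_i)=o_P(n).$$
Here the first sum has expected absolute value at most $C\|w^{(1)}\|_1+C(n\,\mathbb E\|w^{(2)}\|^2)^{1/2}$. Since $\mathbb EZ_R\le Ce^{-R}n$ and $R$ is arbitrary, (5) follows.

#### Necessity

Suppose FE-PPML is generally consistent, so that (a) holds by Proposition 1. Suppose also that (F) fails. Then, along a subsequence, some bounded $u\in U_L$ has $\inf_{v\in V}\sum_i\varphi(v_i-u_i)\ge an$ with $a>0$. Subtracting a multiple of $s$, we may assume $u\le0$.

For each cell $G$, choose $\tau_G\ge0$ with $\cosh\tau_G=e^{-u_i}$ for $i\in G$. Let $\xi=\sum_G\tau_Gz_G1_G$ for a sign vector $z$, and put $y=e^{u+\xi}$. Then $\mathbb Ey_i=1$, and $y$ is bounded above and away from zero. Assumption A holds with $K=0$, taking the cells and the remaining singletons as clusters.

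The fit for $V$ is $e^{\widehat v}$ for some $\widehat v\in V$. Let $r=y-e^{\widehat v}$ and $w=\widehat v-\log y$. Since $r\perp V$ and $t(e^t-1)\ge\varphi(t)$,
$$r'(u+\xi)=-r'w=\sum_iy_iw_i(e^{w_i}-1)\ge c\sum_i\varphi(w_i).$$
We have $\mathbb Ew=\mathbb E\widehat v-u$ with $\mathbb E\widehat v\in V$. Jensen's inequality therefore gives $\mathbb E\,r'(u+\xi)\ge can$.

Let $Q=P_{U_L}-P_{V\cap U_L}$, a projector of rank $q_L$. Then $r'\xi=r'Q\xi$. The vector $Q\xi$ is supported on the cells and has $\mathbb E\|Q\xi\|^2\le Cq_L$. By (3), $\mathbb E|r'\xi|\le C\sqrt{nq_L}=o(n)$.

Thus $u'\mathbb Er\ge can-o(n)$. Since $u$ is bounded, $\|\mathbb Er\|_1$ is at least a constant multiple of $n$. Lemma 4 contradicts general consistency. ∎
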